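# Oblivious Network Design from a Single Vertex Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that each pair of nodes in an undirected $n$-node network must commit to one path. The demands are revealed afterwards, together with a monotone sub-additive load function common to all edges. How close to optimal can the total load be? Gupta, Hajiaghayi and Räcke showed that a factor of $O(\log^2 n)$ is achievable, using a random family of padded hierarchical decompositions.

We give a short, self-contained and deterministic proof of their theorem, for arbitrary positive edge lengths. One greedy ordering of the vertices defines a one-parameter family of routings whose average cost is $O(\log n)$ times the optimum. The path of a pair changes only $O(\log n)$ times as the parameter varies, and the pigeonhole principle finishes the proof. No padding argument is needed. The same family yields the known $O(\log n)$-competitive fractional schemes for monotone norms, for both total load and congestion.

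## 1 Introduction

An instance of network design consists of an undirected graph $G=(V,E)$ on $n$ nodes with edge lengths $w_e>0$, and $k$ commodities. Commodity $i$ must send $D_i$ units from $s_i$ to $t_i$. A routing puts a vector $f(e)=(f_1(e),\dots,f_k(e))$ of flow amounts on each edge, and a *load function* $\ell$ turns this vector into a number. The *total load* is

$$\mathrm{cost}(f)=\sum_{e\in E} w_e\,\ell(f(e)). \tag{1.1}$$

Shortest-path routing, Steiner forest and uniform buy-at-bulk all arise from suitable choices of $\ell$. If the edges have capacities $\kappa_e>0$ in place of lengths, the corresponding measure is the *congestion*

$$\mathrm{cong}(f)=\max_{e\in E}\ \ell(f(e))/\kappa_e. \tag{1.2}$$

Gupta, Hajiaghayi and Räcke [12] asked for *oblivious* solutions, whose routes depend on neither $D$ nor $\ell$. This paper gives a simpler proof of their main theorem.

### 1.1 Our Results

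**Total load.** The theorem in question is Theorem 1.1 of [12].

**THEOREM 1.1.** *In every connected undirected graph with positive edge lengths, one can fix a single path for each pair of nodes so that, for all demands and all monotone sub-additive $\ell$, the total load is within $O(\log^2 n)$ of the optimum. The paths can be computed deterministically in polynomial time.*

The proof uses paths $P_\beta(s,t)$, for $\beta\in[1,2)$, with two properties. Here $K=O(\log n)$.

1. If all pairs use the same $\beta$, the cost averaged over $\beta$ is $O(K)$ times the optimum.
2. The path of any one pair changes at fewer than $2K$ values of $\beta$.

Cut $[1,2)$ into $2K$ equal windows, and let each pair choose a window in which its path does not change. The pairs that choose a given window are then following the $\beta$-routing *for every $\beta$ in that window at once*. Together they cost at most the average cost over the window. Summing over the windows gives $O(K^2)$.

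**Congestion.** The second theorem of [12] gives a ratio of $O(\log^2 n\log\log n)$ for congestion when $\ell$ is a monotone norm. This was later improved to $O(\log n)$ [17, 9]. For completeness we derive the improved bound from our main lemma, using Räcke's duality argument [17].

**THEOREM 1.2.** *Every connected undirected graph with positive capacities has a fractional oblivious routing scheme that is $O(\log n)$-competitive for congestion, simultaneously for all monotone norms $\ell$.*

#### 1.1.1 A Note on What Is Simpler

The proof of Theorem 1.1 in [12] has three stages.

- A probabilistic analysis shows that, in a random hierarchical decomposition, a node is likely to be far from the cluster boundaries at all levels simultaneously.
- Independent samples are combined into a well-padded tree cover. The proof of this step and its derandomization are deferred there.
- For each tree, the optimum is bounded from below by sorting the edges into nearly disjoint distance classes around the padded nodes and packing cuts into each class.

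Here the first stage is replaced by a greedy ordering, and the second by the pigeonhole principle. The third becomes a cut count for the *average* routing, in which no node has to be well placed. Both logarithms come from the one quantity $K$. The proof invokes no outside theorem and leaves nothing to derandomize.

### 1.2 Related Work

The paths $P_\beta$ are a variant of those given by the tree embedding of Fakcharoenphol, Rao and Talwar [10], which builds on the partitions of Calinescu, Karloff and Rabani [7]. Lemma 2.2 and the integral in Lemma 2.3 are their cutting estimate, written for a fixed ordering. Tree embeddings were applied to buy-at-bulk by Awerbuch and Azar [3], and charging sub-additive loads to cuts is also a step in [12].

What we call records are Cohen's least-element lists [8], which have logarithmic length under a random ordering. Khan et al. [15] used them to construct the trees of [10]. Lemma 2.1 obtains the length bound by the familiar device of doubling weights.

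Later work gives other ways to build padded hierarchies and the related Ramsey trees [16, 1, 5]. Haeupler, Hershkowitz and Zuzic [13] derandomize the cover of [12] using multiplicative weights and pessimistic estimators. These constructions concern the first two stages above, and a comparison with the optimal routing must still follow.

Closest in technique is the work of Blelloch, Gu and Sun [6]. They show that a single random permutation gives padding at all levels, and their proof also looks for an empty bucket of values of the scaling parameter. To our knowledge, the new step here is to use such a window to transfer the *average cost bound* directly to fixed paths. This is what makes padding unnecessary.

**Congestion.** Räcke [17] obtained the ratio $O(\log n)$ from [10] by duality, and Englert and Räcke [9] extended it within the model of [12]. Goranci et al. [11] recently showed that, for ordinary congestion, a single electrical routing achieves this ratio. We claim no new idea in Section 3.

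### 1.3 Basic Definitions

The graph is connected, $n\ge2$, and $s_i\ne t_i$. We write $d$ for shortest-path distance and $B(v,r)$ for the closed ball of radius $r$ about $v$. The set of edges with exactly one end in $S$ is $\delta(S)$. Vectors are compared coordinatewise. Statements about running time assume rational input.

A function $\ell:\mathbb R_{\ge0}^k\to\mathbb R_{\ge0}$ is *monotone* if $x\le y$ implies $\ell(x)\le\ell(y)$, and *sub-additive* if $\ell(x+y)\le\ell(x)+\ell(y)$. It is a *monotone norm* if in addition $\ell(\alpha x)=\alpha\ell(x)$ for $\alpha\ge0$.

An *oblivious scheme* fixes a unit $s_i$–$t_i$ flow for each $i$, and routes $D$ by scaling these flows. It is *integral* if each flow is a single path. It is *$\rho$-competitive* for a class of load functions if, for every $\ell$ in the class and every $D$, it costs at most $\rho$ times as much as any routing $f^*$ of $D$. The routing $f^*$ may be fractional.

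We assume $\ell(0)=0$. For total load, dropping this assumption adds at most $1$ to the ratio. Indeed, resetting $\ell(0)$ to zero preserves monotonicity and sub-additivity. It lowers the cost of a routing by at most $\ell(0)\sum_e w_e$, which is a lower bound on the original optimum.

## 2 Network Design to Minimize Total Load

Put $K=\lfloor\log_2(n(n+1))\rfloor$. We prove both parts of Theorem 2.1 of [12], with explicit constants. The first part implies Theorem 1.1.

**THEOREM 2.1.** *For total load in a connected undirected graph with positive lengths, the following can be computed deterministically in polynomial time:*

- *an integral oblivious scheme that is $72K^2$-competitive for all monotone sub-additive $\ell$ with $\ell(0)=0$;*
- *a fractional oblivious scheme that is $36K$-competitive for all monotone norms.*

### 2.1 Definitions and Preliminaries

**DEFINITION 2.1. (Centers and records)** *Fix an ordering $v_1,\dots,v_n$ of $V$. For $r>0$, the* center *$c_r(v)$ is the earliest vertex in $B(v,r)$. The* records *of $v$ are the vertices that occur as $c_r(v)$ for some $r>0$.*

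Thus $c_r(v)=v$ when $r$ is below the smallest edge length, and $c_r(v)=v_1$ when $r$ is at least the diameter.

**LEMMA 2.1.** *An ordering in which every vertex has at most $K$ records can be found in polynomial time.*

*Proof.* Give each vertex weight $1$, and fill the positions $j=n,n-1,\dots,1$ in turn. Let $U$ be the set of $j$ vertices not yet placed. Assign each vertex of $V$ to a nearest vertex of $U$, breaking ties arbitrarily. Let $v_j$ be a vertex of $U$ that receives the least total weight, and double the weights of the vertices assigned to it.

This step multiplies the total weight by at most $1+1/j$. The final total is therefore at most $n\prod_{j=1}^n(1+1/j)=n(n+1)$.

If $v_j$ is a record of $v$, then it is strictly closer to $v$ than each of $v_1,\dots,v_{j-1}$, so step $j$ doubled the weight of $v$. Hence a vertex with $q$ records satisfies $2^q\le n(n+1)$. □

Fix this ordering. For an edge $g=xy$, let

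$$X_g=\{r>0:\ c_r(x)\ne c_r(y)\}.$$

**LEMMA 2.2.** *The set $X_g$ has Lebesgue measure $|X_g|\le 2Kw_g$.*

*Proof.* Let $r\in X_g$, and suppose that $u=c_r(x)$ is the earlier of the two centers. Then $u\notin B(y,r)$, so

$$d(x,u)\le r<d(y,u)\le d(x,u)+w_g.$$

The other case is symmetric. Thus $X_g$ is covered by intervals of length $w_g$, one for each record of $x$ and one for each record of $y$. □

### 2.2 The Routing Algorithm

Fix a shortest path $Q(a,b)$ for each unordered pair of vertices, with no edges when $a=b$. For $\beta\in[1,2)$, let $R_\beta=\{2^j\beta:j\in\mathbb Z\}$.

Given $s\ne t$, let $\bar r$ be the smallest $r\in R_\beta$ with $c_r(s)=c_r(t)$. Each terminal $v\in\{s,t\}$ travels to this common center along the segments

$$Q\big(c_r(v),c_{2r}(v)\big),\qquad r\in R_\beta,\ r<\bar r. \tag{2.1}$$

Let $P_\beta(s,t)$ be a simple $s$–$t$ path in the union of these segments, selected by a fixed rule that depends only on $\{s,t\}$ and this union.

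Call $\beta$ *critical* for $v$ if $d(v,u)\in R_\beta$ for some record $u\ne v$ of $v$. Each such record gives exactly one critical value. Since $v$ is one of its own records, it has at most $K-1$ critical values.

Divide $[1,2)$ into $2K$ half-open intervals of equal length, called *windows*. By the pigeonhole principle, the following rule is well defined.

> **The scheme.** The pair $\{s,t\}$ chooses the first window $J$ that contains no critical value of $s$ or of $t$. It uses the path $P_\beta(s,t)$ for any $\beta\in J$.

The choice of $\beta\in J$ does not matter. To see this, suppose that $r'<r$ and $c_{r'}(v)\ne c_r(v)=u$. Then $u\notin B(v,r')$, so $r'<d(v,u)\le r$. Hence each center $c_{2^j\beta}(v)$ is constant on any interval of $\beta$ that contains no critical value of $v$. The centers of $s$ and $t$ determine the path.

The construction takes polynomial time, because only radii between half the smallest edge length and twice the diameter need to be examined.

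### 2.3 Analysis of the Oblivious Scheme

For a demand vector $D$, let $f^\beta$ be the routing in which every commodity $i$ uses $P_\beta(s_i,t_i)$. We first charge its flow on each edge $e$ to the flow of an arbitrary routing on edges $g$.

**LEMMA 2.3.** *There are nonnegative integers $A_\beta(e,g)$, for $e,g\in E$ and $\beta\in[1,2)$, such that for every $D$ and every routing $f^*$ of $D$,*

$$f^\beta(e)\le\sum_g A_\beta(e,g)\,f^*(g)\qquad\text{for all }e\text{ and }\beta, \tag{2.2}$$

*and*

$$\int_1^2\sum_e w_e\,A_\beta(e,g)\,d\beta\le 36K\,w_g\qquad\text{for all }g. \tag{2.3}$$

*Proof.* For each $r\in R_\beta$, partition $V$ into *$r$-cells* according to the label $(c_r(v),c_{2r}(v))$. The *segment* of a cell with label $(a,b)$ is $Q(a,b)$. It has length at most $3r$ by the triangle inequality.

Let $A_\beta(e,g)$ count the pairs $(r,S)$ such that $r\in R_\beta$, the set $S$ is an $r$-cell, $e$ lies on its segment, and $g\in\delta(S)$. This count is finite, since segments have no edges when $r$ is very small or very large. As a function of $\beta$, it changes only at the finitely many critical values.

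Suppose that commodity $i$ uses $e$ in $f^\beta$. By (2.1), for some $r<\bar r$ the edge $e$ lies on the segment of the $r$-cell $S$ of one terminal. Since $c_r(s_i)\ne c_r(t_i)$, the other terminal is outside $S$. So $f^*$ must carry the whole demand across $\delta(S)$, and

$$f_i^\beta(e)=D_i\le\sum_{g\in\delta(S)}f_i^*(g)\le\sum_g A_\beta(e,g)f_i^*(g).$$

This proves (2.2).

An edge $g$ leaves at most two $r$-cells, and leaves none unless $r\in X_g$ or $2r\in X_g$. Therefore

$$\sum_e w_eA_\beta(e,g)\le\sum_{r\in R_\beta}6r\big(\mathbf 1[r\in X_g]+\mathbf 1[2r\in X_g]\big)=9\sum_{j\in\mathbb Z}2^j\beta\,\mathbf 1[2^j\beta\in X_g].$$

Since $\beta<2$, the $j$-th term of the last sum has integral at most $2\,|X_g\cap[2^j,2^{j+1})|$. The left side of (2.3) is thus at most $18|X_g|$, which is at most $36Kw_g$ by Lemma 2.2. □

*Proof of Theorem 2.1.* Fix $\ell$, $D$ and a routing $f^*$ of $D$. The coefficients in (2.2) are nonnegative integers, so monotonicity and sub-additivity give

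$$\ell(f^\beta(e))\le\sum_gA_\beta(e,g)\,\ell(f^*(g)).$$

Multiply by $w_e$, sum over $e$, and integrate. By (2.3),

$$\int_1^2\mathrm{cost}(f^\beta)\,d\beta\le36K\,\mathrm{cost}(f^*). \tag{2.4}$$

Let $f$ be the routing produced by the scheme. Write $f=\sum_J f^J$, where $f^J$ consists of the commodities that chose window $J$. For *every* $\beta\in J$, these commodities use the same paths in $f^J$ as in $f^\beta$. By monotonicity, $\mathrm{cost}(f^J)\le\mathrm{cost}(f^\beta)$ throughout $J$. Each window has length $1/(2K)$, so sub-additivity and (2.4) give

$$\mathrm{cost}(f)\le\sum_J\mathrm{cost}(f^J)\le\sum_J2K\int_J\mathrm{cost}(f^\beta)\,d\beta\le72K^2\,\mathrm{cost}(f^*).$$

This proves the first part.

For the second part, let each pair average its paths $P_\beta$ over $\beta\in[1,2)$. The critical values cut this interval into at most $nK$ pieces. The resulting routing $\int_1^2 f^\beta\,d\beta$ is therefore a finite convex combination, computable in polynomial time. A norm is convex, so the cost of this routing is at most the left side of (2.4). □

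## 3 Network Design to Minimize Congestion

Lemma 2.3 holds for every choice of positive lengths. Following Räcke [17], we treat the lengths as dual variables. This proves Theorem 1.2 in the following form.

**THEOREM 3.1.** *For congestion in a connected undirected graph with positive capacities, there is a fractional oblivious scheme that is $37K$-competitive for all monotone norms. It can be computed in polynomial time.*

*Proof.* Call a nonnegative real $E\times E$ matrix $A$ *feasible* if some oblivious scheme has the following property. For every $D$ and every routing $f^*$ of $D$, the scheme's routing $f$ satisfies

$$f(e)\le\sum_gA(e,g)f^*(g)\qquad\text{for all }e. \tag{3.1}$$

Averaging schemes shows that the feasible matrices form a convex set. For any positive length vector $w$, the matrix $A^w=\int_1^2A_\beta\,d\beta$ is feasible by (2.2). Multiplying (2.3) by $\kappa_g$ and summing over $g$ gives

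$$w^\top A^w\kappa\le36K\,w^\top\kappa.$$

We claim that some feasible $A$ satisfies $A\kappa\le37K\kappa$. Otherwise the convex set $\{A\kappa: A\text{ feasible}\}$ is disjoint from the open convex set $\{z:z_e<37K\kappa_e\text{ for all }e\}$. A separating hyperplane then gives a nonzero $y\ge0$ with $y^\top A\kappa\ge37K\,y^\top\kappa$ for every feasible $A$. Taking $w=y+\varepsilon\mathbf 1$, we obtain

$$37K\,y^\top\kappa\le y^\top A^w\kappa\le w^\top A^w\kappa\le36K\,w^\top\kappa.$$

This is false for small $\varepsilon>0$, which proves the claim.

Take such an $A$ and its scheme. For any monotone norm $\ell$,

$$\ell(f(e))\le\sum_gA(e,g)\,\ell(f^*(g))\le(A\kappa)_e\,\mathrm{cong}(f^*)\le37K\,\kappa_e\,\mathrm{cong}(f^*).$$

The scheme can be found by linear programming, as in [4, 2]. Let $\varphi_i$ be its unit flow for commodity $i$. By flow decomposition, (3.1) is equivalent to requiring $\varphi_i(e)\le\sum_{g\in P}A(e,g)$ for all $i$, all $e$ and all $s_i$–$t_i$ paths $P$. These constraints are linear in $(\varphi,A)$ and can be separated by shortest-path computations. The remaining constraints are the flow constraints, $A\ge0$, and $A\kappa\le37K\kappa$. □

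## 4 Open Problems

The argument does not narrow the gap, noted in [12], between $O(\log^2n)$ for total load and the $\Omega(\log n)$ lower bound inherited from online Steiner tree [14]. One factor of $K$ is spent on the average routing. The other is spent because different windows are paid for separately. Can pairs in different windows share enough of their paths to reduce this second loss?
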